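# High dimensional classification with weakly dependent features: the Bayes error controls the order of the interactions that matter

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nonparametric approximations to the Bayes rule accommodate any interaction among features, but in general they need a sample size that is exponential in the number of features used. We show that polynomially many observations suffice, for any fixed accuracy, if the features are weakly dependent within each population and the Bayes error is bounded away from zero. No form is assumed for either distribution or for the likelihood ratio. More generally, if the Bayes error is err, then interactions of order $O\{\log\log(1/\mathrm{err})\,\log(1/\epsilon)\}$ are enough, in every dimension, to come within $\epsilon$ of the Bayes error of the kernel-smoothed populations. A bottom-up algorithm finds these interactions, at a statistical cost that is logarithmic in the number of irrelevant features. The exponent in its sample size is of optimal order in err for fixed $\epsilon$, and in $\epsilon$ for fixed err. For data with Gaussian measurement error, and for translates of a well-conditioned log-concave density, the benchmark is the exact Bayes error. The main tool is a dimension-free three-circles inequality for Kullback–Leibler divergence along the heat flow.

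KEYWORDS. Bayes rule, curse of dimensionality, feature selection, interactions, Kakutani dichotomy, unique continuation, weak dependence.

SHORT TITLE. Classification with dependent features.

## 1 Introduction

Most theory for high-dimensional classification rests on a model for the log-likelihood ratio, which is taken to be linear, quadratic or additive. The alternative is to estimate the two densities nonparametrically. That captures every interaction, but a kernel estimator in $q$ dimensions needs a sample of size exponential in $q$.

Chatterjee and Hall (2009) drew attention to problems where this limitation matters, because information is spread over many features and yet does not accumulate fast enough to permit perfect classification. In their leading example the features are independent, and the populations differ by shifts $\nu_k$ with $\sum_k\nu_k^2<\infty$. They argued that in such difficult problems the Bayes error can be approached by a nonlinear classifier built from the bottom up, and that this classifier can exploit interactions. Their theorem, however, concerns independent components, where there are no interactions, and it allows $o(\log n)$ features to be used with $n$ observations. It leaves open whether many dependent features, interacting in unknown ways, can be used effectively.

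We show that they can, and that the difficulty of the problem is what makes this possible. Suppose that $q$ of the $p$ features are weakly dependent within each population, in the sense of section 2.2. Let $\mathrm{err}(0)$ be the Bayes error for those features, and $\mathrm{err}(h)$ the Bayes error after both distributions have been smoothed by a Gaussian kernel with a fixed bandwidth $h$. Put

$$K=\min\big[q,\ \log\{1/\mathrm{err}(0)\}\big],\qquad L=\log(e+K). \tag{1.1}$$

We prove that interactions of order $O\{L\log(1/\epsilon)\}$ attain the error rate $\mathrm{err}(h)+\epsilon$. For $q\ge2$ and $\epsilon\ge e^{-q}$, a greedy algorithm finds them from

$$q^{O\{L\log(1/\epsilon)\}}\,\log p \tag{1.2}$$

observations. In difficult problems $L$ is bounded, and (1.2) is polynomial in $q$. We also prove that no classifier can improve the order of the exponent, either in $L$ for fixed $\epsilon$ or in $\epsilon$ for fixed $L$.

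There are two reasons for the result. First, under weak dependence the Bayes error is exponentially small in the Kullback–Leibler divergence between the smoothed populations, so that the divergence is $O(K)$. Secondly, divergence cannot appear suddenly as the bandwidth decreases. Once it exceeds 1 it grows no faster than a power of $1/h$, with exponent $O(L)$. This second property is the main technical contribution of the paper.

The distinction between difficult and perfect classification goes back to Kakutani (1948) and Shepp (1965) for independent components, and to the Feldman–Hájek theorem for Gaussian distributions (see Bogachev (1998)). Classification by polynomial approximation was developed by Kalai et al. (2008), among others. Polynomial approximation under dependence has been studied by Bizeul and Klartag (2025, 2026), for Lipschitz functions and log-concave distributions, and by Chandrasekaran et al. (2026), for functions with bounded noise sensitivity. Lemma 2 below is a result of that type, and we claim no novelty for it. Those papers impose regularity on the function to be learned, whereas here the regularity of the classifier is derived from the size of the Bayes error.

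Boedihardjo and Xie (2026) separate log-concave distributions whose first or second moments are far apart. The preprint arXiv:2612.27425 estimates distributions in Wasserstein distance, to fixed accuracy per coordinate, under a covariance condition related to ours. Accuracy of that kind does not control error rate. Hsieh et al. (2026) show that low-degree polynomials decide whether a noisy exchangeable binary vector can be distinguished from a product distribution.

Our proofs use the stochastic localisation process of Eldan (2013) and a Lipschitz property of it exploited by Mikulincer and Shenfeld (2024). Klartag and Putterman (2021) proved monotonicity of a Rayleigh quotient along this process, for conditional expectations under one log-concave distribution. We carry their calculation over to the log-likelihood ratio of two distributions, which solves a nonlinear equation. The nonlinear term is absorbed by completing a square, as in the theory of backward uniqueness (Agmon and Nirenberg (1967); Ghidaglia (1986)).

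## 2 Bayes rule for dependent features

### 2.1 The smoothed Bayes classifier as a benchmark

From each population $\Pi_j$, for $j=1,2$, we observe $2n$ independent $p$-vectors $X_{j1},\ldots,X_{j,2n}$. Both prior probabilities equal $\frac12$. The error rate of a classifier is its probability of misclassifying a new vector, averaged over the training data. We write $P_j$ and $E_j$ for probability and expectation under $\Pi_j$.

Let $S\subseteq\{1,\ldots,p\}$ be a set of at most $q$ features, unknown to the statistician. We suppose that, under $\Pi_j$, the corresponding subvector of a data vector $X$ is

$$X_S=U+\sigma Z, \tag{2.1}$$

where $U$ has distribution $\mu_j$, the vector $Z$ is standard normal and independent of $U$, and $\sigma\ge0$. The case $\sigma=0$, of no measurement error, is included. Nothing is assumed about the other features or about their dependence on $X_S$.

For $h\ge0$ let $\mathrm{err}(h)$ be the Bayes error for classifying $U+hZ$, and define $K$ and $L$ by (1.1). The exact Bayes error for $X_S$ is $\mathrm{err}(\sigma)$. The density of $U+hZ$ is the expected value of a Gaussian kernel estimator computed from data on $U$, so $\mathrm{err}(h)$ measures the information that survives smoothing at bandwidth $h$.

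### 2.2 Weak dependence, and examples

Define $\psi_j(t,y)=\log E_j\exp(y\cdot U-\frac12t|U|^2)$. We assume that $\psi_j$ is finite and that, for $j=1,2$,

$$\nabla^2\psi_j(t,y)\preceq I\ \text{ for all }t\ge0\text{ and all }y,\qquad |E_jU_k|\le1\ \text{ for all }k. \tag{2.2}$$

Here and below, $\nabla$ acts on $y$. The matrix $\nabla^2\psi_j(t,y)$ is the covariance of $U$ after $\mu_j$ has been reweighted by $\exp(y\cdot u-\frac12t|u|^2)$. Thus the first part of (2.2) says that the covariance matrix of $U$ stays bounded when we condition on a noisy observation of $U$. Conditions of this kind are standard in work on concentration and mixing (Eldan and Shamir (2022); Chen and Eldan (2022)). Other constant bounds reduce to (2.2) on rescaling.

After centring and rescaling, the following distributions satisfy (2.2).

(a) Independent bounded features with arbitrary marginals, or independent blocks of boundedly many such features. Heavy-tailed features are covered after a bounded one-to-one transformation, which leaves $\mathrm{err}(0)$ unchanged.

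(b) All densities $e^{-\Psi}$ for which $\Psi(u)-\frac12|u|^2$ is convex, by the inequality of Brascamp and Lieb (1976). We call these strongly log-concave.

(c) Ising models with arbitrary external fields, whose coupling matrix has its eigenvalues in an interval of fixed length less than 1 (Eldan et al. (2022)).

(d) Any of the above, multiplied by an arbitrary function lying between two positive constants. This increases the covariance bound by at most the ratio of the constants.

Examples (b) and (d) show that (2.2) allows interactions of every order among all the features.

Some smoothing is unavoidable at this level of generality. Let $\mu_1$ be uniform on $\{-\frac12,\frac12\}^q$, and let $\mu_2$ have density $1+\frac12\prod_k\mathrm{sgn}(u_k)$ relative to $\mu_1$. Then (2.2) holds and $\mathrm{err}(0)=\frac38$, but any $q-1$ features have the same joint distribution in the two populations. Information of this kind is destroyed by any fixed amount of noise as $q\to\infty$.

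## 3 Methodology

### 3.1 Adding one interaction at a time

The method has two inputs, the number $q$ and an interaction order $d$. It does not use $S$, $h$ or $\sigma$. Put

$$R=qd,\qquad B=R^{2d},\qquad \tau=Bn^{-1/2}.$$

For a $p$-vector $x$ let $\tilde x_k$ equal $x_k/R$, truncated to $[-1,1]$. Let $\mathcal M$ consist of the monomials of degree at most $d$ in $\tilde x_1,\ldots,\tilde x_p$, together with their negatives.

We assess a discriminant function $f$ by its hinge risk,

$$H(f)=\tfrac12E_1\{f(X)_+\}+\tfrac12E_2\big[\{1-f(X)\}_+\big]. \tag{3.1}$$

A smooth empirical version, computed from the first half of each sample, is

$$\widehat H_\tau(f)=\frac1{2n}\sum_{i=1}^n\big[\Lambda\{f(X_{1i})\}+\Lambda\{1-f(X_{2i})\}\big],\qquad \Lambda(z)=\tau\log(1+e^{z/\tau}).$$

Start from $f_0=0$, and for $i=0,\ldots,n-1$ put

$$f_{i+1}=(1-a_i)f_i+a_iB\,m_i,\qquad a_i=2/(i+2), \tag{3.2}$$

where $m_i\in\mathcal M$ is chosen to minimise $\widehat H_\tau(f_{i+1})$. Each step adjoins one interaction among at most $d$ features. This is a form of the algorithm of Frank and Wolfe (1956).

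### 3.2 Choosing the threshold by estimated error rate

The classifier assigns $x$ to $\Pi_2$ if $f_n(x)>\hat\theta$, and to $\Pi_1$ otherwise. The threshold $\hat\theta\in[0,1]$ minimises the number of errors on the second half of each sample. The whole computation takes $O\{dn^2(p+1)^d\}$ elementary operations.

## 4 Theoretical properties

### 4.1 Divergence determines error rate, and cannot appear suddenly

Let $D_1(t)$ be the Kullback–Leibler divergence of the distribution of $U+t^{-1/2}Z$ under $\Pi_1$ from its distribution under $\Pi_2$. Let $D_2(t)$ be the reverse divergence, and put $J=D_1+D_2$.

**Theorem 4.1.** *Assume (2.2), and let $T>0$. There are constants $C,c>0$, depending only on $T$, such that the following hold for $0<t\le T$, in every dimension.*

*(i) We have*

$$\tfrac14e^{-J(t)/2}\le \mathrm{err}(t^{-1/2})\le Ce^{-cJ(t)}. \tag{4.1}$$

*(ii) If $\mu_1\ne\mu_2$, and $D$ denotes $D_1$ or $D_2$, then*

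$$tD'(t)\le C\,D(t)\,\log\frac{e\,D(2T)}{D(T)}. \tag{4.2}$$

*Consequently, with $\alpha=\{1+C\log(T/t)\}^{-1}$,*

$$D(T)\le e\,D(t)^{\alpha}\,D(2T)^{1-\alpha}. \tag{4.3}$$

Part (i) shows that $J$ plays the role that $\sum_k\nu_k^2$ has for independent components. In particular, consider two distributions on $\mathbb R^\infty$ whose initial segments satisfy (2.2). After smoothing they are equivalent if $J$ stays bounded as dimension increases, and otherwise they are mutually singular.

Inequality (4.3) has the form of Hadamard's three-circles theorem. If the populations can be distinguished at one bandwidth, and their divergence at a somewhat smaller bandwidth is not too large, then a quantifiable amount of information remains at every larger bandwidth.

### 4.2 Interactions of order $\log\log(1/\mathrm{err})$ suffice, and the bottom-up classifier finds them

The next theorem is our main result.

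**Theorem 4.2.** *For each $h\in(0,1]$ there is a constant $C$, depending only on $h$, with the following property. Let $S$ be any set of at most $q$ features for which (2.1) and (2.2) hold, and let $0<\epsilon\le\frac18$. Suppose that either*

*(a) $\sigma\le h/2$ and $d\ge CL\log(1/\epsilon)$, or*

*(b) $\sigma\le h$ and $d\ge CL\,\epsilon^{-2}\log^2(1/\epsilon)$.*

*Then the error rate of the classifier of section 3 is at most*

$$\mathrm{err}(h)+\epsilon+9\,(qd)^{2d}\Big\{\frac{d\log(p+1)}{n}\Big\}^{1/2}. \tag{4.4}$$

Part (a) gives (1.2). Part (b), with $h=\sigma$, shows that for data with Gaussian measurement error the exact Bayes error is reached, to any fixed accuracy, from $q^{O(L)}\log p$ observations.

For translation models the smoothing can be removed altogether, and no condition on $L$ is needed.

**Corollary 4.3.** *Suppose that under $\Pi_1$ the vector $X_S$ has density $e^{-\Psi}$, where $I\preceq\nabla^2\Psi\preceq\beta I$, and that its distribution under $\Pi_2$ is a translate of this. Suppose too that the means of its components lie in $[-1,1]$ in both populations. If $d\ge d_0(\beta,\epsilon)$ then (4.4) holds with $\mathrm{err}(h)$ replaced by the exact Bayes error for $X_S$.*

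Let $q=n^{o(1)}$ and $\log p=O(n^{1-\eta})$ for some $\eta>0$, and let $d$ diverge sufficiently slowly. The corollary then shows that the error rate exceeds the Bayes error for $X_S$ by at most $o(1)$, uniformly in $\Psi$ and in the translation.

### 4.3 No classifier can improve the order of the exponent

**Theorem 4.4.** *For each $h\in(0,1]$ there are constants $C,c>0$ with the following property. Let $p=q\ge C$, $A\ge1$, $0<\epsilon\le\frac18$ and $C\le A/\epsilon\le q^{1/4}$, and let $\sigma\ge0$. Consider any classifier trained on at most*

$$q^{c\log(A/\epsilon)}$$

*observations from each population. Its error rate is at least $\mathrm{err}(h)+\epsilon$ for some strongly log-concave $\mu_1$ and $\mu_2$ that satisfy (2.2) and have $\mathrm{err}(0)\ge\frac14e^{-A}$.*

Take $p=q$ and $\sigma\le h/2$, and consider the minimax sample size over pairs satisfying (2.2) and $\mathrm{err}(0)\ge\frac14e^{-A}$. Theorems 4.2 and 4.4 give the following conclusions for large $q$.

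- For fixed $\epsilon$ and $C\le A\le q$, the sample size is $q^{\Theta(\log A)}$. (For $A>\epsilon q^{1/4}$, use the fact that the class increases with $A$.)
- For fixed $A$ and $q^{-1/5}\le\epsilon\le c$, it is $q^{\Theta\{\log(1/\epsilon)\}}$. Equivalently, in this range the minimax excess error in difficult problems is $n^{-\Theta(1/\log q)}$. The problem behaves like a nonparametric one in about $\log q$ dimensions.

Theorem 4.4 also explains why we do not estimate densities. Estimators of the smoothed densities that were accurate in total variation, throughout the class (2.2), would solve every problem in that theorem, and so would need $q^{c\log q}$ observations.

We have not determined the exact exponent when $L$ and $1/\epsilon$ diverge together, and we do not claim that the dependence on $\epsilon$ in Theorem 4.2(b) is optimal. The constant $C$ given by our proof is doubly exponential in $h^{-2}$, so the theorems describe orders of magnitude and do not prescribe practical tuning parameters.

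## Appendix A

In A.1–A.6, $T>0$ is fixed, all times lie in $[0,4T]$, and $C$ and $c$ denote positive constants that depend only on $T$ and may change from line to line.

**A.1. *Preliminaries:*** Let $Y_t=tU+W^0_t$, where $W^0$ is a standard Brownian motion independent of $U$. Then $Y_t/t$ is distributed as $U+t^{-1/2}Z$. Write $e(t)=\mathrm{err}(t^{-1/2})$ for the Bayes error based on $Y_t$.

Under $P_j$ the density of $Y_t$ relative to $N(0,tI)$ is $\exp\psi_j(t,\cdot)$. The log-likelihood ratio is therefore $G_t=g(t,Y_t)$, where $g=\psi_2-\psi_1$. For $s<t$, and under both populations,

$$Y_s\mid Y_t\ \sim\ N\{sY_t/t,\ s(1-s/t)I\}. \tag{A.1}$$

By the innovations theorem (Liptser and Shiryaev (2001), Chapter 7), under $P_j$,

$$dY_t=\nabla\psi_j(t,Y_t)\,dt+dW_t, \tag{A.2}$$

where $W$ is a $P_j$-Brownian motion. Let $\mathcal A_j=\partial_t+\frac12\Delta+\nabla\psi_j\cdot\nabla$ and $\Sigma_j=\nabla^2\psi_j$. Since $0\preceq\Sigma_j\preceq I$, the maps $\nabla\psi_j$ and $\nabla g$ are 1-Lipschitz in $y$.

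Call $F(t,y)$ *regular* if it is smooth and all its derivatives grow at most polynomially in $y$, locally uniformly in $t$. By (2.2), each reweighted version of $\mu_j$ is sub-Gaussian about its mean, with variance parameter 1. Its cumulants of any given order, two or more, are therefore bounded uniformly in $(t,y)$. These cumulants are the $y$-derivatives of $\psi_j$. Direct differentiation gives

$$\partial_t\psi_j+\tfrac12\Delta\psi_j+\tfrac12|\nabla\psi_j|^2=0. \tag{A.3}$$

Hence $\psi_j$ and $g$ are regular. Since $Y_t$ is sub-Gaussian, Itô's formula gives $(d/dt)E_jF(t,Y_t)=E_j\mathcal A_jF$ for regular $F$, and integration by parts against the density of $Y_t$ produces no boundary terms.

From (A.3), $\mathcal A_jg=\frac12(-1)^j|\nabla g|^2$. Thus, under $P_j$,

$$G_t=M_t+\tfrac12(-1)^jV_t,\qquad M_t=\int_0^t\nabla g\cdot dW,\qquad V_t=\int_0^t|\nabla g(s,Y_s)|^2ds, \tag{A.4}$$

and $D_j(t)=\frac12E_jV_t$.

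Equation (A.2) defines $Y$ as a function of the path $W$. Add to $W$ a path $w$ with $w(0)=0$ and $\int|w'|^2=a^2$. By Gronwall's inequality $Y_s$ changes by at most $as^{1/2}e^s$, and so $V_t^{1/2}$ changes by at most $ate^t$. The Gaussian Poincaré and concentration inequalities on Wiener space (Bogachev (1998), Chapters 4 and 5) now give

$$\mathrm{var}_jF(t,Y_t)\le te^{2t}E_j|\nabla F|^2, \tag{A.5}$$

$$P_j\big[\,|V_t^{1/2}-\{2D_j(t)\}^{1/2}|>x\big]\le Ce^{-cx^2}\quad\text{for }x\ge0. \tag{A.6}$$

In (A.6) we used the bound $|E_jV_t^{1/2}-(E_jV_t)^{1/2}|^2\le\mathrm{var}_j(V_t^{1/2})\le C$.

**A.2. *Proof of Theorem 4.1(i):*** The lower bound follows from the Bretagnolle–Huber inequality, which states that two densities with divergence $D$ have a pointwise minimum whose integral is at least $\frac12e^{-D}$ (Tsybakov (2009), Lemma 2.6).

For the upper bound we may suppose, by symmetry, that $D_1\ge J/2$. Under $P_1$ we have $e^{G_t/2}=\exp(\frac12M_t-\frac18V_t)\,e^{-V_t/8}$, and the first factor has mean at most 1. By (A.6),

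$$2e(t)=E_1\min(1,e^{G_t})\le P_1(V_t<D_1)+e^{-D_1/8}\le Ce^{-cJ}.$$

This proves (4.1). $\square$

We record two further bounds. Under $P_2$, write $G_t=(M_t-\frac12V_t)+V_t$. The first term exceeds $x$ with probability at most $e^{-x}$, and $V_t\le4D_2+2\{V_t^{1/2}-(2D_2)^{1/2}\}^2$. Hence

$$P_2\{G_t>4J(t)+x\}\le Ce^{-cx}\quad\text{for }x\ge0. \tag{A.7}$$

Next, let $U\sim\mu_1$ and $U'\sim\mu_2$ be independent. Convexity of divergence and (2.2) give $D_j(t)\le\frac12tE|U-U'|^2\le3qt$. Also $\mathrm{err}(0)\le e(t)\le\frac12$. Combining these facts with (4.1), applied with $4T$ in place of $T$, we obtain

$$J(4T)\le CK. \tag{A.8}$$

**A.3. *Lemma for A.4 and A.5:*** In A.3–A.5 all expectations are under $P_1$, and functions are evaluated at $(t,Y_t)$ unless stated otherwise. For regular $F$ define

$$w=\mathcal A_1F,\qquad u(t)=\mathrm{var}\,F,\qquad v(t)=E|\nabla F|^2,\qquad N(t)=t\,v(t)/u(t).$$

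**Lemma 1.** *If $u>0$ and $\mathrm{var}\,w\le\kappa v$ on an interval, where $\kappa\ge0$ is constant, then $e^{(1+\kappa)t}N(t)$ is nondecreasing there.*

*Proof.* Let $\mathcal LF=-\Delta F+(y/t-\nabla\psi_1)\cdot\nabla F$, so that $E(F_1\mathcal LF)=E(\nabla F_1\cdot\nabla F)$ for regular $F_1$. Put $a=E(\nabla F^{\mathrm T}\Sigma_1\nabla F)$, and note that $0\le a\le v$. Since $\nabla\mathcal LF=\mathcal L\nabla F+(I/t-\Sigma_1)\nabla F$, we have Bochner's identity,

$$E(\mathcal LF)^2=E\|\nabla^2F\|^2+v/t-a,$$

where $\|\cdot\|$ is the Hilbert–Schmidt norm. Since $\mathcal A_1\nabla F=\nabla w-\Sigma_1\nabla F$, Itô's formula gives

$$u'=v+2\,\mathrm{cov}(F,w), \tag{A.9}$$

$$v'=E\|\nabla^2F\|^2+2E(\nabla F\cdot\nabla w)-2a=E(\mathcal LF)^2+2E(w\,\mathcal LF)-v/t-a. \tag{A.10}$$

Put $\lambda=v/u$ and $\Gamma=\mathcal LF-\lambda(F-EF)$. Then $E\Gamma=0$ and $E\Gamma^2=E(\mathcal LF)^2-\lambda v$. Therefore

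$$u\lambda'=v'-\lambda u'=E\Gamma^2+2\,\mathrm{cov}(\Gamma,w)-v/t-a\ \ge\ -\mathrm{var}\,w-v/t-v.$$

Thus $\lambda'\ge-(\kappa+1+1/t)\lambda$, which is the claim. $\square$

**A.4. *Proof of Theorem 4.1(ii):*** By symmetry we may take $D=D_1$. Apply Lemma 1 to $F=g$. Here $w=-\frac12|\nabla g|^2$ and $v=2D'$. Gaussian convolution is injective and $\mu_1\ne\mu_2$, so $u$, $v$ and $D$ are positive for $t>0$.

We have $\nabla w=-(\Sigma_2-\Sigma_1)\nabla g$, whence $|\nabla w|\le|\nabla g|$. By (A.5), $\mathrm{var}\,w\le\kappa v$ on $(0,2T]$, with $\kappa=2Te^{4T}$. Lemma 1 gives

$$N(s)\le CN(t)\quad\text{for }0<s\le t\le2T. \tag{A.11}$$

Next we compare $u$ with $D$. By (A.4), $G_t-EG_t=M_t+\int_0^t(w-Ew)\,ds$. Minkowski's inequality and the Cauchy–Schwarz inequality give

$$u(t)^{1/2}\le\{2D(t)\}^{1/2}+\int_0^t(\kappa v)^{1/2}\,ds\le CD(t)^{1/2}. \tag{A.12}$$

In the other direction, the first expression in (A.10) equals $E\|\nabla^2g\|^2-2E(\nabla g^{\mathrm T}\Sigma_2\nabla g)$, so $v'\ge-2v$. Hence

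$$D(T)=\tfrac12\int_0^Tv\,ds\le\tfrac12e^{2T}\,Tv(T)\le CN(T)\,u(T). \tag{A.13}$$

By (A.9),

$$tu'/u\ge N-2(\kappa tN)^{1/2}\ge\tfrac12N-2\kappa t.$$

Divide by $t$, integrate over $[T,2T]$, and use (A.11)–(A.13). This gives

$$cN(T)-C\le\log\frac{u(2T)}{u(T)}\le C+\log\frac{D(2T)}{D(T)}+\log N(T).$$

Since $\log N\le\frac12cN+C$ and $D(2T)\ge D(T)$, it follows that $N(T)\le C\log\{eD(2T)/D(T)\}$.

For $t\le T$, (A.11) and (A.12) imply that $tD'(t)=\frac12N(t)u(t)\le CN(T)D(t)$. This proves (4.2). Dividing (4.2) by $tD(t)$, integrating from $t$ to $T$ and rearranging gives (4.3). $\square$

**A.5. *Lemma for A.6:***

**Lemma 2.** *Let $0<s<t\le2T$, let $\chi$ be a measurable function with values in $[0,1]$, and put $\bar\chi(y)=E\{\chi(Y_s)\mid Y_t=y\}$. Let $Q$ be the orthogonal projection of $\bar\chi$ onto polynomials of degree at most $m$, in $L^2$ of the distribution of $Y_t$ under $P_1$. Then*

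$$\{E_1(\bar\chi-Q)^2\}^{1/2}\le(s/t)^{cm}.$$

*Proof.* Put $\phi=\bar\chi-Q$, and $F(r,y)=E\{\phi(Y_t)\mid Y_r=y\}$ for $r\le t$. By (A.1), $\bar\chi$ has bounded derivatives of all orders. The drift in (A.2) has bounded $y$-derivatives of all positive orders. Differentiating the flow of (A.2) therefore shows that $F$ is regular, and $\mathcal A_1F=0$. Also $EF=0$. Thus $u(r)=EF(r,Y_r)^2$ and $ru'/u=N$, and Lemma 1 applies with $\kappa=0$.

We first show that

$$u(r)=O(r^{(m+1)/3})\quad\text{as }r\to0, \tag{A.14}$$

where the implied constant may depend on anything except $r$. By (A.1), a multiple of $Y_r$ can be written as $\eta^{1/2}Y_t+Z$, where $\eta=r/\{t(t-r)\}$ and $Z$ is standard normal and independent of $Y_t$. Hence $E|F(r,Y_r)|=E|\Phi(Z)|$, where

$$\Phi(z)=E\big\{\phi(Y_t)\exp\big(\eta^{1/2}z\cdot Y_t-\tfrac12\eta|Y_t|^2\big)\big\}.$$

If $Y_t'$ is an independent copy of $Y_t$ then $E\Phi(Z)^2=E\{\phi(Y_t)\phi(Y_t')\exp(\eta Y_t\cdot Y_t')\}$. This is a convergent power series for small $\eta$, because $Y_t$ is sub-Gaussian. Its coefficients of order at most $m$ vanish, because $\phi$ is orthogonal to polynomials of degree at most $m$. Thus $E|F|=O(r^{(m+1)/2})$. Now (A.14) follows from $EF^2\le(E|F|)^{2/3}(EF^4)^{1/3}$ and $EF^4\le E\phi^4$.

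Suppose that $u(r_0)>0$, and put $N_0=e^{2T}N(r_0)$. By Lemma 1, $N\le N_0$ to the left of $r_0$ for as long as $u$ stays positive. It follows that $u(r)\ge u(r_0)(r/r_0)^{N_0}$ for all $r\le r_0$, and (A.14) forces $N_0\ge(m+1)/3$. Therefore $N\ge2cm$ wherever $u>0$, with $c=e^{-2T}/6$, and so $u(s)\le(s/t)^{2cm}E\phi^2$. Finally,

$$E\phi^2=E(\bar\chi\phi)=E\{\chi(Y_s)F(s,Y_s)\}\le u(s)^{1/2}\le(s/t)^{cm}(E\phi^2)^{1/2}.\qquad\square$$

**A.6. *Proof of Theorem 4.2:*** Put $T=h^{-2}$ and $\ell=\log(1/\epsilon)$. Let $\mathcal F$ be $B$ times the convex hull of $\mathcal M$. In Steps 1–3 we construct a nonrandom $f^*\in\mathcal F$ such that

$$H(f^*)\le\mathrm{err}(h)+5\epsilon. \tag{A.15}$$

If $\mu_1=\mu_2$ then $f^*=0$ will do, so we assume that $\mu_1\neq\mu_2$.

*Step 1: Choosing two nearby bandwidths.* Apply (4.2) with $2T$ in place of $T$. Using (A.8), the monotonicity of $D_j$ and the inequality $x\log(e/x)\le1$, we obtain

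$$tJ'(t)\le C\sum_{j=1}^2D_j(t)\log\frac{eD_j(4T)}{D_j(t)}\le CL\{1+J(t)\}\quad\text{for }t\le2T. \tag{A.16}$$

By (4.1) there is a constant $C_1$ such that $e(r)\le\epsilon$ whenever $r\le T$ and $J(r)\ge C_1\ell$. Take $r=T$ if $J(T)\le C_1\ell$. Otherwise choose $r\in(0,T)$ with $J(r)=C_1\ell$, which is possible because $J$ is continuous and $J(0)=0$. In either event $e(r)\le\mathrm{err}(h)+\epsilon$ and $J(r)\le C_1\ell$.

In case (a), put $\delta=1/(2L)$, $s=r$ and $t=re^\delta$. Then $t\le2T$, and (A.16) gives $1+J(t)\le C\{1+J(r)\}$.

In case (b), put $\delta=c\epsilon^2/(L\ell)$, $t=r$ and $s=re^{-\delta}$. For small $c$, (A.16) gives $D_1(t)-D_1(s)\le\epsilon^2$. By (A.1) and the chain rule, this difference is the $P_1$-mean of the divergence between the two conditional distributions of $Y_t$ given $Y_s$. Given $Y_s$, simulate $Y_t$ from its conditional distribution under $P_2$ and apply the Bayes rule for $Y_t$. The simulation is exact under $P_2$, and by Pinsker's inequality it is accurate to within $\epsilon$ in total variation under $P_1$. Hence $e(s)\le e(t)+\epsilon$.

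In both cases we now have

$$t=se^{\delta},\qquad t\le2T,\qquad t\sigma^2\le1,\qquad J(t)\le C\ell,\qquad e(s)\le\mathrm{err}(h)+2\epsilon. \tag{A.17}$$

Put $m=\lfloor d/2\rfloor$. By choosing the constant in the theorem large, we can make $m\delta/\ell$ exceed any given constant.

*Step 2: A polynomial that works for both populations.* Let $\chi$ be the indicator of $\{g(s,\cdot)>0\}$, and define $\bar\chi$ and $Q$ as in Lemma 2. By (A.1), $\bar\chi$ is the conditional mean of $\chi(Y_s)$ under both populations, so

$$\tfrac12E_1\bar\chi+\tfrac12E_2(1-\bar\chi)=e(s).$$

By (A.7) and (A.17) there is a constant $C_2>0$ with $P_2(G_t>C_2\ell)\le\epsilon^2$. By Lemma 2 and the choice of $m$,

$$E_1|Q-\bar\chi|\le e^{-cm\delta}\le\epsilon e^{-C_2\ell}.$$

Also $E_1Q^2\le1$, since $Q$ is a projection of $\bar\chi$.

Put $Q^*=Q+\epsilon Q^2$. Then $E_1Q^*_+\le E_1\bar\chi+2\epsilon$. The added square makes $Q^*$ bounded below, so that

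$$(1-Q^*)_+\le\min\big\{1-\bar\chi+|Q-\bar\chi|,\ 1+1/(4\epsilon)\big\}.$$

Use the first bound where $G_t\le C_2\ell$, and the second elsewhere. This gives

$$E_2(1-Q^*)_+\le E_2(1-\bar\chi)+e^{C_2\ell}E_1|Q-\bar\chi|+\epsilon^2\{1+1/(4\epsilon)\}\le E_2(1-\bar\chi)+2\epsilon.$$

Under both populations $Y_t$ is distributed as $tX_S+t^{1/2}\gamma Z'$, where $\gamma=(1-t\sigma^2)^{1/2}$ and $Z'$ is an independent standard normal vector. Define

$$f(x)=E\,Q^*(tx_S+t^{1/2}\gamma Z').$$

This is a polynomial of degree at most $d$ in $x_S$. By Jensen's inequality, $H(f)\le e(s)+2\epsilon\le\mathrm{err}(h)+4\epsilon$.

*Step 3: Bounding the coefficients.* For a polynomial in $z=x_S/R$, let $\|\cdot\|_1$ be the sum of the absolute values of its coefficients. This norm is submultiplicative.

Since $E_1Q^2\le1$ and $E_1|U|^2\le2q$, there is a point $u_0$ with $|u_0|^2\le4q$ and $EQ(tu_0+t^{1/2}Z)^2\le2$. Expand $Q(tu_0+t^{1/2}\xi)$ in orthonormal Hermite polynomials of $\xi$. There are at most $(q+1)^m$ coefficients, and their squares sum to at most 2.

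The orthonormal Hermite polynomial of degree $k$ in a scalar $x$ is $(k!)^{-1/2}E(x+\mathrm iZ_1)^k$. Its coefficients are dominated in absolute value by those of $(x+1)^k$. Substituting $\xi=t^{1/2}(Rz-u_0)+\gamma Z'$, we find that

$$\|Q(tRz+t^{1/2}\gamma Z')\|_1\le2^{1/2}(q+1)^{m/2}(CR+|Z'|)^m.$$

Since $E|Z'|^{2m}\le(q+2m)^m$, it follows that $\|f\|_1\le(CR)^{3m}$. This is at most $R^{2d}=B$ once $d$, and hence $R$, exceeds a constant.

Let $f^*(x)=f(R\tilde x)$. Then $f^*\in\mathcal F$ and $|f^*|\le B$, and $f^*=f$ unless $|x_k|>R$ for some $k\in S$. Each of those components has mean in $[-1,1]$ and is sub-Gaussian with variance parameter at most 2. For large $d$, therefore,

$$H(f^*)-H(f)\le2q(1+B)e^{-(R-1)^2/4}\le e^{-R}\le\epsilon.$$

This proves (A.15).

*Step 4: Optimisation and estimation.* Let $\Delta_i=\widehat H_\tau(f_i)-\min_{\mathcal F}\widehat H_\tau$. By convexity, there is an element $m'$ of $\mathcal M$ such that the derivative of $\widehat H_\tau$ at $f_i$, in the direction $Bm'-f_i$, is at most $-\Delta_i$. Since $\Lambda''\le1/(4\tau)$ and $|Bm'-f_i|\le2B$,

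$$\Delta_{i+1}\le(1-a_i)\Delta_i+a_i^2B^2/(2\tau).$$

By induction, $\Delta_i\le2B^2/\{\tau(i+2)\}$ for $i\ge1$.

Let $\widehat H$ be the empirical version of (3.1) on the first half of each sample. Since $z_+\le\Lambda(z)\le z_++\tau$, we obtain $\widehat H(f_n)\le\widehat H(f^*)+3Bn^{-1/2}$. Symmetrisation, the contraction inequality and the maximal inequality for a finite class (Boucheron et al. (2005), section 3) give

$$E\sup_{\mathcal F}(H-\widehat H)\le2B\{2\log(\#\mathcal M)/n\}^{1/2}\le4B\{d\log(p+1)/n\}^{1/2},$$

because $\#\mathcal M\le2(p+1)^d$. Since $E\widehat H(f^*)=H(f^*)$, it follows that

$$EH(f_n)\le H(f^*)+7B\{d\log(p+1)/n\}^{1/2}.$$

Condition on $f_n$. The error of the rule $\{f_n>\theta\}$, averaged uniformly over $\theta\in[0,1]$, is at most $H(f_n)$. By the Dvoretzky–Kiefer–Wolfowitz inequality, choosing $\hat\theta$ from the second half of the data adds at most $2n^{-1/2}$ to the expected error. Together with (A.15) this gives (4.4) with $5\epsilon$ in place of $\epsilon$. Replacing $\epsilon$ by $\epsilon/5$ changes only $C$. $\square$

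**A.7. *Proof of Corollary 4.3:*** Take $\sigma=0$. Condition (2.2) holds by example (b). Let $\nu$ be the translation, and put $a=16/\epsilon+4$. Since $E_1\nabla\Psi=0$, Taylor expansion shows that translation by any vector $\nu'$ produces divergence at most $\frac12\beta|\nu'|^2$.

Suppose first that $|\nu|^2\le a$. By the Bretagnolle–Huber inequality, $L$ is bounded in terms of $\beta$ and $\epsilon$. The unsmoothed log-likelihood ratio has gradient of norm at most $\beta|\nu|$. Under $P_2$, the conditional density of $U$ given $U+hZ$ has negative logarithm with Hessian at least $h^{-2}I$. The Bakry–Émery logarithmic Sobolev inequality (Bakry et al. (2014), Chapter 5) therefore bounds the divergence between the two conditional distributions by $\frac12h^2\beta^2|\nu|^2$. The simulation argument in Step 1 of A.6 gives

$$\mathrm{err}(h)\le\mathrm{err}(0)+\tfrac14h\beta a^{1/2}.$$

Choose $h$ to make the last term at most $\epsilon/2$, and apply Theorem 4.2(a) with $\epsilon/2$.

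Suppose next that $|\nu|^2>a$. Since $\nu_k^2\le4$, there is a set $S'\subseteq S$ with $16/\epsilon\le|\nu_{S'}|^2\le a$. The marginal distributions on $S'$ are strongly log-concave (Brascamp and Lieb (1976)). Their divergence is at most $\frac12\beta a$, as we see by translating only the components in $S'$ and then marginalising. So $L$ is bounded for $S'$.

After smoothing with $h=1$, the projection onto the direction of $\nu_{S'}$ has variance at most 2. By Chebyshev's inequality, the smoothed Bayes error for $S'$ is at most $8/|\nu_{S'}|^2\le\epsilon/2$. Apply Theorem 4.2(a) to $S'$, with $h=1$ and $\epsilon/2$. $\square$

**A.8. *Proof of Theorem 4.4:*** A classifier can add noise to its own data, so it suffices to treat $\sigma=0$ and to allow randomised classifiers. Let $\mu_1=N(0,\frac12I)$. For a scalar $U\sim N(0,\frac12)$ put

$$\rho=E\big[\{E(\sin U\mid U+hZ)\}^2\big]\in(0,\tfrac12).$$

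Define

$$b=\lfloor q^{1/8}\rfloor,\quad m=\lfloor q/b\rfloor,\quad d=\Big\lfloor\frac{\log\{A/(128\epsilon)\}}{\log(1/\rho)}\Big\rfloor,\quad N=\binom bd,\quad\delta^2=\frac{128\,\epsilon}{mN\rho^d}.$$

If $C$ is large then $40\le d\le\log q$, $d\ge c\log(A/\epsilon)$ and $N\ge(b/d)^d\ge q^{d/10}$. Also $mN\delta^2\le A$.

For signs $\omega_I=\pm1$, indexed by the $d$-element subsets $I$ of $\{1,\ldots,b\}$, put

$$F_\omega(z)=\delta\sum_I\omega_I\prod_{k\in I}z_k.$$

Call $\omega$ *good* if $|F_\omega|\le2\delta(Nb)^{1/2}$ on $[-1,1]^b$. The maximum is attained at a vertex, so by Hoeffding's inequality a uniformly random $\omega$ is good with probability at least $1-2^{b+1}e^{-2b}\ge1-e^{-b}$. For good $\omega$ and large $q$,

$$|F_\omega|\le2(Ab/m)^{1/2}\le1/(4b).$$

Split the first $mb$ features into $m$ blocks of size $b$. For good $\omega$, let $\mu_{2,\omega}$ have density $\prod\{1+F_\omega(\sin u)\}$ relative to $\mu_1$. The product is over the blocks $u$, and the sine acts componentwise.

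*The populations are admissible.* Since $F_\omega$ is multilinear, its first and second partial derivatives are also bounded by $1/(4b)$ on the cube. Every entry of the Hessian of $F_\omega(\sin u)$ is therefore at most $1/(4b)$ in absolute value, and the operator norm of that Hessian is at most $\frac14$. The negative log-density of $\mu_{2,\omega}$ thus has Hessian at least $(2-\frac13)I$. The means lie in $[-1,1]$, so (2.2) holds. The divergence of $\mu_{2,\omega}$ from $\mu_1$ is at most $mE_1F_\omega(\sin U)^2\le mN\delta^2\le A$. Hence $\mathrm{err}(0)\ge\frac14e^{-A}$.

*The smoothed populations are distinguishable.* After smoothing, the likelihood ratio for one block is $1+\bar F$, where $|\bar F|\le\frac14$, $E_1\bar F=0$ and $E_1\bar F^2=N\delta^2\rho^d$. For $|x|\le\frac14$ we have $(1+x)^{1/2}\le1+x/2-x^2/16$. The Bayes error is at most half the Hellinger affinity, so

$$\mathrm{err}(h)\le\tfrac12\exp(-mN\delta^2\rho^d/16)=\tfrac12e^{-8\epsilon}\le\tfrac12-2\epsilon. \tag{A.18}$$

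*The data are uninformative.* Let $\bar\mu_k$ be the average of $\mu_{2,\omega}^{\otimes k}$ over good $\omega$, and put $\rho_0=E\sin^2U\le1$. With $\omega$ and $\omega'$ independent and uniform over all sign vectors,

$$1+\chi^2(\bar\mu_k,\mu_1^{\otimes k})\le\frac{E\exp\big(km\delta^2\rho_0^d\sum_I\omega_I\omega_I'\big)}{(1-e^{-b})^2}\le\frac{\exp\{k^2A^2/(2N)\}}{(1-e^{-b})^2}.$$

If $k\le2q^{d/40}$ then $k^2A^2/N\le4q^{1/2-d/20}\le4q^{-3/2}$. Since $\epsilon\ge q^{-1/4}$, the $\chi^2$ divergence is at most $\epsilon^2$ for large $q$. The total variation distance is then at most $\epsilon/2$.

Suppose that each training sample has size at most $q^{d/40}$, and average over good $\omega$. Whichever population the new vector comes from, the joint distribution of the training data and the new vector is within $\epsilon/2$ of the one in which every vector is drawn from $\mu_1$. The average error rate is therefore at least $\frac12-\epsilon/2$. By (A.18), the error rate is at least $\mathrm{err}(h)+\epsilon$ for some good $\omega$. $\square$
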